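# A Sharp Integral Test for the Critical Inverse Temperature of a Fixed Attention Head

Claude

*Autonomous unpublished manuscript*

## Abstract

Hayase and Karakida read the critical inverse temperature of an attention row off its score gaps, and realize every scale $(\log n)^\xi$, $\xi\ge0$, by choosing a new $n$-dimensional configuration for each context length $n$. We determine how much of this survives when one head of fixed dimension must serve all lengths. For every stationary head of dimension $d$ and score range $R$, the margin $\eta_n$ between the two best of $n$ keys satisfies $\sum_n\mathbb E\eta_n/n=O(dR)$, and this order is attained. No independence or mixing is assumed, and rotary embeddings are allowed. This inequality is the only additional obstruction to realizing prescribed gap-counting exponents. The possible critical exponents are exactly $\xi>1$, and exactly $\xi>2$ for rows of simplex type. A nondecreasing schedule $\beta_n$ can keep such a head focused if and only if $\sum_n1/(n\beta_n)<\infty$. We also locate the length at which logarithmic scaling must fail, and show that the random energy model is extremal among sub-Gaussian heads.

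## 1 Introduction

Softmax attention with bounded scores spreads out as the context grows (Veličković et al., 2025). The usual remedy multiplies the scores by an inverse temperature $\beta_n$ that increases with the context length $n$. Hayase and Karakida (2026), henceforth HK, explain the competing proposals for $\beta_n$ through one statistic of a row, its upper-tail accumulation scale $\Lambda_n$. They prove that $\Lambda_n$ is the critical scale. Their simplex and block configurations give $\Lambda_n\asymp(\log n)^\xi$ for every $\xi\ge0$.

Those configurations have rank $n$ and are chosen separately for each $n$. An actual head has a fixed dimension, and its long contexts are made of shorter ones. HK leave open how architecture and data constrain their quantities. In particular, it is not clear which of their examples can be improved to a single head. One length at a time gives no answer, because every score vector is a row of a rank-one matrix.

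We find a constraint that links the lengths. If the input has no preferred origin, a head has a finite budget of margin to distribute over all scales of $n$. The budget is proportional to the head dimension and the score range. The difficulty is that the query may depend arbitrarily on the keys. We handle this by a martingale estimate for each fixed query, combined with a net of queries at every resolution.

The main contributions are the following lower bounds and matching constructions.

1. **Margin budget.** Every bounded stationary head satisfies $\sum_n\mathbb E\eta_n/n\le1200\,dR$, and some head reaches $dR/64$ (Theorem 4.1, Proposition 3.1).
2. **Exponents.** We classify the triples of margin and contact exponents that such a head can have. Every feasible triple already occurs in dimension one (Theorem 4.3).
3. **Integral test.** If $\sum_n1/(n\beta_n)$ diverges, the largest attention weight of every such head is $n^{-1+o(1)}$ along a sequence of lengths. If the sum converges and $\beta_n$ is nondecreasing, some head has largest weight tending to $1$ (Theorem 4.6). Thus $\log n\,\log\log n$ is always too small, while $\log n\,(\log\log n)^{1+\varepsilon}$ can suffice.
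4. **Finite lengths and unbounded scores.** At unit range, $\beta_n=A\log n$ can work up to a length $n^\star$ with $\log\log n^\star=A+\log d+O(\log\log A)$, and no further (Theorem 4.7). No sub-Gaussian head has a lower threshold than independent Gaussian scores (Theorem 4.8).

Section 3 treats independent scores and shows what changes for self-attention. Section 4 develops the general theory.

## 2 Preliminaries

### 2.1 Notation

For a row $z_1,\dots,z_n$ with maximum $z_n^*$, put
$$Z_n(\beta)=\sum_{j=1}^ne^{-\beta(z_n^*-z_j)},\qquad N_n(t)=\#\{j:z_n^*-z_j\le t\},\qquad \Lambda_n=\sup_{t>0}\frac{\log N_n(t)}t .$$
The largest softmax weight is $1/Z_n(\beta)$. The *margin* $\eta_n$ is the difference between the two largest scores. A tie gives $\eta_n=0$ and $\Lambda_n=\infty$. Otherwise, the *contact gap* $\Delta_n$ is the largest $t$ attaining the supremum, and $\alpha_n=\log N_n(\Delta_n)/\log n$. These are HK's definitions, and they give
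$$\frac{\log2}{\eta_n}\le\Lambda_n=\frac{\alpha_n\log n}{\Delta_n},\qquad \eta_n\le\Delta_n,\qquad\alpha_n\le1.\tag{2.1}$$

HK's main theorem concerns any sequence of rows with finite $\Lambda_n$. If $\beta_n/\Lambda_n\to\infty$, the softmax entropy tends to $0$ (*entropy collapse*). If $\beta_n/\Lambda_n\to0$, the difference of the two largest weights tends to $0$. *Rank collapse* means that the largest weight tends to $0$.

We write $\xi_X$ for the exponent in $X_n\asymp(\log n)^{\xi_X}$. For random sequences, the constants and the starting index in $\asymp$ may be random.

**Definition 2.1 (Stationary head).** A *stationary head of dimension $d$* is a random array $S=(S_{ij})_{i,j\in\mathbb Z}$ whose law is invariant under $(i,j)\mapsto(i+1,j+1)$ and whose finite submatrices have rank at most $d$. It is *bounded, with range $R$*, if all entries lie in a fixed interval of length $R$. Its row of length $n$ is $(S_{0,0},S_{0,-1},\dots,S_{0,1-n})$. We put $\mu_n=\mathbb Ez_n^*$.

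The basic example is $S_{ij}=\langle O^iq_i,O^jk_j\rangle$, where $(q_i,k_i)$ is any stationary process in $\mathbb R^d\times\mathbb R^d$ and $O$ is orthogonal. This covers a first-layer head on a stationary token stream, with any fixed rotary embedding or with none. It also covers heads above fixed, shift-equivariant sliding-window layers. Layer normalization makes these heads bounded. The row of length $n$ has the same law as the causal row $(S_{n,n},\dots,S_{n,1})$ of the $n$th token.

### 2.2 Related work

| Exponent | Earlier role | Role for a stationary head |
|---|---|---|
| $1/2$ | Critical for Gaussian scores | Lower bound for sub-Gaussian heads, with the same constant |
| $1$ | SSMax and LogN; critical for the simplex | Unattained infimum for bounded heads |
| $2$ | YaRN | Unattained infimum for bounded heads of simplex type |

*Table 1: The three exponents compared by HK all appear as sharp lower bounds.*

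*Gaussian scores.* Giorlandino and Goldt (2025) obtain the scale $\sqrt{\log n}$ from the random energy model of Derrida (1981).

*Logarithmic schedules.* Chiang and Cholak (2022), Bai et al. (2023) and Nakanishi (2025) use $\beta_n\asymp\log n$. Chen et al. (2025) prove that this scale is critical for simplex and nearly simplex configurations. The schedule of Peng et al. (2023) grows like $(\log n)^2$. For general scores of range $R$, the available lower bound is the elementary estimate $Z_n(\beta)\ge ne^{-\beta R}$, which underlies Veličković et al. (2025). It permits both logarithmic scaling and a constant margin.

*Fixed dimension.* Bruno et al. (2026) find the critical scale $n^{2/(d-1)}$ for independent keys with a density on the sphere, with extensions to weak dependence and rotary embeddings. Súkeník et al. (2026) prove a polynomial packing bound for a head that must select the preceding token. These results use a particular key law or attention pattern. Our constructions show that no polynomial bound holds without such assumptions.

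*Extreme values.* Counts of near-maxima have been studied for independent and stationary scalar sequences (Pakes and Steutel, 1997; Sabhapandit and Majumdar, 2007; Dembińska and Buraczyńska, 2019). A row of a stationary head need not be a stationary sequence, since the query marks an origin.

### 2.3 Three standard tools

**Nets.** By volume comparison, a set of diameter at most $R$ in a $d$-dimensional normed space has an $\varepsilon$-net of size at most $(1+2R/\varepsilon)^d$.

**Codes.** There are at least $e^{d/8}$ unit vectors in $\mathbb R^d$ with pairwise inner products at most $1/2$. Choose them greedily from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, each choice excludes a fraction at most $e^{-d/8}$ of this set.

**The ruler sequence.** Let $\tau$ be a Haar-random $2$-adic integer, so that $\tau$ is uniform modulo each $2^v$. Let $\nu(j)$ be the largest $v$ such that $2^v$ divides $j+\tau$. This Toeplitz sequence (Jacobs and Keane, 1969) is stationary, with $\mathbb P(\nu(j)=v)=2^{-v-1}$. Divisibility gives two properties.

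- **(R1)** An interval on which $\nu\le v$ contains at most $2^{v+1-u}-1$ indices with $\nu\ge u$, for $0\le u\le v+1$. In particular, the maximum of $\nu$ on a finite interval is attained once.
- **(R2)** Among $2^v$ consecutive terms of an arithmetic progression with odd difference, exactly one has $\nu\ge v$.

## 3 A minimal check: independent scores

Suppose the scores are independent and identically distributed, with range $R$. The $n$th score raises the maximum by $\eta_n$ if it is the winner, and by $0$ otherwise. Symmetry gives the classical spacing identity, which goes back to Pearson (1902):
$$\mu_n-\mu_{n-1}=\frac{\mathbb E\eta_n}n,\qquad\text{hence}\qquad\sum_{n\ge2}\frac{\mathbb E\eta_n}{n}\le R.\tag{3.1}$$
Margin is thus paid for by growth of the maximum. In self-attention, however, a query can keep a margin while its maximum stays constant.

**Proposition 3.1.** For all $d\ge1$ and $R>0$, some stationary head of dimension $d$ and range $R$ has $\sum_{n\ge2}\mathbb E\eta_n/n\ge dR/64$.

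*Proof.* Index a code $(u_i)$ of size $P\ge e^{d/8}$ by the integers modulo $P$. With $\sigma$ uniform modulo $P$, put $S_{ij}=\frac R2\langle u_{i+\sigma},u_{j+\sigma}\rangle$. Then $\eta_n\ge R/4$ for $2\le n\le P$, and $\sum_{n=2}^P1/n\ge\frac12\log P\ge d/16$. ∎

Each hypothesis in Definition 2.1 is needed for a finite budget. The causal rows of the following arrays all have constant margin:

- $\mathbf 1\{i=j\}$ is a simplex, and has infinite rank.
- $\mathbf 1\{j=1\}$ is an attention sink, and is not stationary.
- $2^{j-i}$ is unbounded on the masked entries $j>i$.

## 4 Theory for stationary heads

### 4.1 The margin budget

The loss of a factor $d$ in Proposition 3.1 is the worst that dependence can cause.

**Theorem 4.1 (Margin budget).** Every stationary head of dimension $d$ and range $R$ satisfies
$$\log2\,\sum_{n\ge2}\frac{\mathbb E[\Lambda_n^{-1}]}{n}\le\sum_{n\ge2}\frac{\mathbb E\eta_n}{n}\le1200\,dR .$$

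The proof uses a standard exponential supermartingale and an integral of covering numbers in the manner of Dudley (1967).

*Proof.* The first inequality follows from (2.1). For the second, fix $L\ge3$. Let $U$ be uniform on $\Omega=\{1,\dots,2^L\}$ and independent of $S$. Let $I_k$ be the dyadic subinterval of $\Omega$ of length $2^k$ that contains $U$. For $y\in\mathbb R^\Omega$ and $0\le k\le L-3$, define
$$\omega_k(y)=\max_{I_{k+3}}y-\min_J\max_Jy,\qquad \delta_k(y)=\max_{I_{k+3}}y-\max_{I_k}y,$$
where $J$ runs over the eight dyadic intervals of length $2^k$ in $I_{k+3}$. Put $x=(S_{Uj})_{j\in\Omega}$. We bound margins by $\omega_k(x)$, and then compare $\omega_k(x)$ with $\delta_k(x)$, which telescopes.

*From windows to dyadic intervals.* Let $3\cdot2^k\le n<6\cdot2^k$. With probability $1/4$, the point $U$ lies in the last quarter of $I_{k+3}$. The window $(U-n,U]$ then lies in $I_{k+3}$ and contains at least two of the intervals $J$. So the margin of row $U$ on this window is at most $\omega_k(x)$. Given $U$, that margin has the law of $\eta_n$. Therefore $\mathbb E\eta_n\le4\,\mathbb E\omega_k(x)$. The sum of $1/n$ over this range of $n$ is at most $1$, so
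$$\sum_{3\le n<6\cdot2^{L-3}}\frac{\mathbb E\eta_n}n\le4\,\mathbb E\sum_{k=0}^{L-3}\omega_k(x).\tag{4.1}$$

*A fixed vector.* Condition on $S$, so that only $U$ is random. Let $\mathcal K$ be one residue class modulo $3$ in $\{0,\dots,L-3\}$. For $t>0$ and a deterministic $y$, put
$$X(y)=\#\{k\in\mathcal K:\omega_k(y)>3t/4\},\qquad Y(y)=\#\{k\in\mathcal K:\delta_k(y)>3t/4\}.$$
The interval $I_{k+3}$ determines $\omega_k(y)$ and all terms of $X$ and $Y$ with larger index. Given $I_{k+3}$, the interval $I_k$ is uniform among the eight $J$. Hence $\delta_k(y)=\omega_k(y)$ with conditional probability at least $1/8$.

Consider the factor that index $k$ contributes to $e^{X(y)/16-Y(y)}$. If $\omega_k(y)\le3t/4$, it is at most $1$. Otherwise its conditional mean is at most
$$e^{1/16}\Big(1-\frac{1-e^{-1}}8\Big)\le1 .$$
Conditioning successively, starting from the smallest $k$, gives
$$\mathbb E\,e^{X(y)/16-Y(y)}\le1.\tag{4.2}$$

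*A vector that depends on $U$.* The rows of $(S_{ij})_{i,j\in\Omega}$ have a $t/8$-net $V_t$ in the supremum norm, with $|V_t|\le(1+16R/t)^d$. This net does not depend on $U$. Summing (4.2) over $V_t$ and applying Jensen's inequality gives
$$\mathbb E\max_{y\in V_t}\big(X(y)-16Y(y)\big)\le16\log|V_t| .$$
Take $y\in V_t$ within $t/8$ of $x$. Replacing $x$ by $y$ changes each $\omega_k$ and $\delta_k$ by at most $t/4$. Thus
$$\mathbb E\,\#\{k\in\mathcal K:\omega_k(x)>t\}\le16\,\mathbb E\,\#\{k\in\mathcal K:\delta_k(x)>t/2\}+16d\log(1+16R/t).$$

*Integration over resolutions.* Integrate over $0<t<R$. Telescoping gives $\sum_{k\in\mathcal K}\delta_k(x)\le R$. Also, $\int_0^1\log(1+16/s)\,ds=17\log17-16\log16<4$. Hence
$$\mathbb E\sum_{k\in\mathcal K}\omega_k(x)\le32R+64dR\le96\,dR.$$
There are three residue classes, so (4.1) is at most $1152\,dR$. Add the term $n=2$, which is at most $R/2$, and let $L\to\infty$. ∎

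Stationarity can be replaced by an average over query positions. The resulting statement applies to the dot-product score matrix of any layer on any input.

**Corollary 4.2 (Deterministic form).** Let $\Sigma$ be a $T\times T$ matrix of rank at most $d$, with entries in an interval of length $R$. Let $\eta_{i,n}$ be the margin of $(\Sigma_{ij})_{i-n<j\le i}$. Then
$$\frac1T\sum_{i=2}^T\sum_{n=2}^i\frac{\eta_{i,n}}n\le1200\,dR .$$

*Proof.* Extend $\Sigma$ periodically in both indices, which preserves its rank. Shift both indices by the same uniform residue modulo $T$. This gives a stationary head with $\mathbb E\eta_n\ge T^{-1}\sum_{i=n}^T\eta_{i,n}$. ∎

### 4.2 Realizable exponents

**Theorem 4.3 (Classification).** For real numbers $\xi_\eta,\xi_\alpha,\xi_\Delta$, the following are equivalent.

1. Some bounded stationary head has these exponents with positive probability.
2. They satisfy $\ 0\le\xi_\Delta-\xi_\eta\le1+\xi_\alpha\le1\ $ and $\ \xi_\eta<-1$.
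3. Some bounded stationary head of the form $S_{ij}=x_ix_j$, with $x_i\in\mathbb R$, has these exponents almost surely.

*Proof.* Assume 1. By (2.1),
$$1\le\frac{\Delta_n}{\eta_n}\le\frac{\alpha_n\log n}{\log2}\le\frac{\log n}{\log2},$$
which gives the chain of inequalities in 2. By Theorem 4.1, $\sum_n\eta_n/n<\infty$ almost surely, which forces $\xi_\eta<-1$. Appendix A constructs the head for $2\Rightarrow3$. The implication $3\Rightarrow1$ is immediate. ∎

The chain of inequalities holds for every sequence of rows. So a bounded stationary head imposes exactly one further condition, $\xi_\eta<-1$. Boundedness alone would give only $\xi_\eta\le0$.

Say that rows are of *simplex type* if $\alpha_n\asymp1$ and $\Delta_n\asymp\eta_n$. The winner then leads polynomially many competitors by comparable amounts. The simplex itself has $\alpha_n=1$ and $\Delta_n=\eta_n$.

**Corollary 4.4.** The values of $\xi_\Lambda$ attained by bounded stationary heads form the interval $(1,\infty)$. Those attained with rows of simplex type form the interval $(2,\infty)$.

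*Proof.* Almost surely $\sum_n1/(n\Lambda_n)<\infty$, so $\xi_\Lambda>1$. For rows of simplex type, $\Lambda_n\asymp\log n/\eta_n$, so $\xi_\Lambda=1-\xi_\eta>2$. Conversely, fix $b>1$ and take $\xi_\eta=\xi_\Delta=-b$ in Theorem 4.3. The choice $\xi_\alpha=-1$ gives $\xi_\Lambda=b$. The choice $\xi_\alpha=0$ gives simplex type and $\xi_\Lambda=1+b$. ∎

HK's simplex family realizes every $\xi_\Lambda\ge1$ with bounded scores. For $1\le\xi_\Lambda\le2$, no bounded stationary head reproduces its margin and contact point, even up to constant factors.

### 4.3 Comparing two context lengths

The budget controls the closest competitor. The next lemma controls the whole partition function. It says that a longer context dilutes attention unless the expected maximum rises. For a head with integrable entries, let $\rho_n$ be the expected difference between the largest and smallest entries of $(S_{ij})_{1\le i,j\le n}$. A head of range $R$ has $\rho_n\le R$.

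**Lemma 4.5.** For such a stationary head of dimension $d$, all $1\le m\le n$ and all $\beta>0$,
$$\mathbb E\log Z_n(\beta)\ge\log\frac nm-\beta(\mu_n-\mu_m)-3d-2d\log\Big(1+\frac{8\beta\rho_n}d\Big).$$

*Proof.* Let $K=\lfloor n/m\rfloor\ge n/(2m)$. For $1\le a\le K$, let $M_a$ be the maximum of row $am$ on the columns $J_a=((a-1)m,am]$. Consider the vectors
$$\big((S_{am,j})_{1\le j\le n},\,M_a\big),\qquad 1\le a\le K.$$
They span dimension at most $d+1$, and their expected diameter in the supremum norm is at most $\rho_n$. An $\varepsilon$-net therefore partitions the indices $a$ into $G$ classes of diameter at most $2\varepsilon$. By Jensen's inequality,
$$\mathbb E\log G\le(d+1)\log(1+2\rho_n/\varepsilon).$$

If $b\le a$ lie in the same class, row $am$ has an entry of at least $M_b-2\varepsilon\ge M_a-4\varepsilon$ in $J_b$. Let $r_a$ count these $b$. The sets $J_b$ are disjoint and lie in $(am-n,am]$, so
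$$\log\sum_{am-n<j\le am}e^{\beta S_{am,j}}\ge\beta(M_a-4\varepsilon)+\log r_a.\tag{4.3}$$
If the class sizes are $K_1,\dots,K_G$, convexity gives
$$\sum_a\log r_a=\sum_c\log K_c!\ge\sum_cK_c\log\frac{K_c}e\ge K\log\frac K{eG}.$$
The left side of (4.3) has mean $\mathbb E\log Z_n(\beta)+\beta\mu_n$, and $\mathbb EM_a=\mu_m$. Averaging over $a$ yields
$$\mathbb E\log Z_n(\beta)\ge\log K-\beta(\mu_n-\mu_m)-1-4\beta\varepsilon-\mathbb E\log G.$$
Take $\varepsilon=d/(4\beta)$. ∎

### 4.4 The integral test

**Theorem 4.6 (Integral test).** Let $(\beta_n)_{n\ge1}$ be positive and deterministic.

1. Suppose $\sum_n1/(n\beta_n)=\infty$. For every bounded stationary head there is a deterministic sequence of lengths tending to infinity along which, almost surely,
$$\beta_n/\Lambda_n\to0\qquad\text{and}\qquad Z_n(\beta_n)=n^{1-o(1)}.$$
In particular, rank collapse holds along that sequence.
2. Suppose $\sum_n1/(n\beta_n)<\infty$ and $\beta_n$ is nondecreasing. For every $R>0$, some stationary head of dimension $1$ and range $R$ has $\beta_n/\Lambda_n\to\infty$ almost surely. In particular, entropy collapse holds.

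*Proof.* *Divergent case.* Put $w_n=1/(n\beta_n)$ and $X_n=1-\log Z_n(\beta_n)/\log n\in[0,1]$. We show that the $w$-weighted averages of $\mathbb E[X_n+\beta_n/\Lambda_n]$ over $2\le n\le M$ tend to $0$ as $M\to\infty$. For the second summand, this follows from Theorem 4.1 and $\sum_nw_n=\infty$.

Fix $0<\theta<1$ and put $m(n)=\lceil n^\theta\rceil$. Exchanging the order of summation gives
$$\sum_{n\ge2}\frac{\mu_n-\mu_{m(n)}}{n\log n}=\sum_{l\ge2}(\mu_{l+1}-\mu_l)\sum_{l<n\le l^{1/\theta}}\frac1{n\log n}\le R\log\frac1\theta.\tag{4.4}$$
The lengths with $\beta_n>(\log n)^2$ have finite total weight and can be ignored. At the remaining lengths, Lemma 4.5 gives
$$\mathbb EX_n\le\theta+\frac{\beta_n(\mu_n-\mu_{m(n)})}{\log n}+o(1).\tag{4.5}$$
By (4.4), the middle term has a finite weighted sum. So the weighted averages of $\mathbb EX_n$ have upper limit at most $\theta$, and $\theta$ is arbitrary.

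It follows that $\liminf_n\mathbb E[X_n+\beta_n/\Lambda_n]=0$. Choose a subsequence on which these expectations are summable. Both summands tend to $0$ almost surely along it.

*Convergent case.* The numbers $a_v=1/\beta_{2^{v-1}}$, $v\ge1$, are nonincreasing, and are summable by Cauchy condensation. By dominated convergence, there are $v_1<v_2<\cdots$ with $\sum_v\min(a_v,a_{v_l})\le2^{-l}R$. Put $g_v=\sum_{l\ge1}\min(a_v,a_{v_l})$. Then $g_v$ is nonincreasing, $\sum_vg_v\le R$, and $g_v/a_v\to\infty$. Define
$$S_{ij}=g_1+\dots+g_{\nu(j)} .$$

Let $2^{k-1}\le n<2^k$. Let $v^*$ be the largest value of $\nu$ in the row, and put $h=\min(v^*,k)$. For every integer $l\ge0$, at most $2^{l+1}-1\le3^l$ keys have $\nu\ge h-l$. This follows from (R1) if $h=v^*$, and from (R2) if $h=k$. A key with $\nu=u<h$ lies at least $(h-u)g_k$ below the winner. Hence $N_n(t)\le3^{\lfloor t/g_k\rfloor}$, and
$$\frac{\beta_n}{\Lambda_n}\ge\frac{g_k}{a_k\log3}\to\infty .$$
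HK's theorem gives entropy collapse. ∎

If $\beta_n=O(\log n)$, then (4.5) and the convergence of $\mu_n$ give $Z_n(\beta_n)=n^{1-o(1)}$ in probability along all lengths.

If $\beta_n/\log n\to\infty$, the subsequence in part 1 cannot be removed. Choose increasing lengths $n_l=2^{v_l}$ for which $\varepsilon_l=(\log n_l/\beta_{n_l})^{1/2}$ is summable, and put $S_{ij}=\sum_l\varepsilon_l\mathbf 1\{\nu(j)\ge v_l\}$. By (R2), $\eta_{n_l}\ge\varepsilon_l$. So $\Lambda_{n_l}\le\log n_l/\varepsilon_l=\varepsilon_l\beta_{n_l}$, and entropy collapses along $(n_l)$.

### 4.5 The horizon of logarithmic scaling

We next ask how long $\beta_n=s\log n$ can work. Only the product $A=sR$ matters, so we take $R=1$. Let $n^\star(d,A)$ be the supremum of the integers $M$ for which some stationary head of dimension $d$ and range $1$ satisfies
$$\mathbb E\log Z_n(A\log n)\le\log(21\log n)\qquad\text{for all }2\le n\le M.\tag{4.6}$$
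This asks for a largest weight of order at least $1/\log n$, in geometric mean. It holds whenever the schedule is at least critical, that is, $\Lambda_n\le A\log n$. Indeed, the $j$th largest term of $Z_n$ is then at most $1/j$, as in HK's envelope bound.

**Theorem 4.7 (Horizon).** There are absolute constants $c,C>0$ such that, for all $d\ge1$ and $A\ge4$,
$$c\,d\,e^A\le\log n^\star(d,A)\le C\,d\,e^A\log A .$$

*Proof.* Appendix B gives the lower bound. For the upper bound, suppose (4.6) holds. Put $\lambda=\lceil d\log A\rceil$ and $n_j=2^{\lambda j^2}$. Let $J\ge0$ be the largest index with $n_J\le M$.

For $1\le j\le J$, apply Lemma 4.5 with $n=n_j$, $m=n_{j-1}$ and $\beta=A\lambda j^2\log2$. The last two terms in the lemma and the right side of (4.6) are all $O(\lambda\log(2j))$, with absolute constants. Dividing by $\lambda j^2\log2$ gives
$$A(\mu_{n_j}-\mu_{n_{j-1}})\ge\frac2j-O\Big(\frac{\log(2j)}{j^2}\Big).$$
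The left sides sum to at most $A$. So $2\log(J+1)\le A+O(1)$, and $\log M\le\lambda(J+1)^2=O(de^A\log A)$. ∎

### 4.6 Sub-Gaussian heads

An unbounded head can keep raising its maximum. Under sub-Gaussian tails, no form of dependence lowers the threshold $\sqrt{2\log n}$ of independent Gaussian scores.

**Theorem 4.8 (The random energy model is extremal).** Suppose a stationary head of dimension $d$ satisfies $\mathbb Ee^{tS_{ij}}\le e^{t^2/2}$ for all $t\in\mathbb R$ and all $i,j$. For $0<\gamma<1$,
$$\limsup_{n\to\infty}\frac{\mathbb E\log Z_n(\gamma\sqrt{2\log n})}{\log n}\ge(1-\gamma)^2 .$$
Equality holds when $S_{ij}=g_j$ with independent standard Gaussian $g_j$.

*Proof.* The entries are centered. The usual exponential-moment bound for maxima gives $0\le\mu_n\le\sqrt{2\log n}$ and $\rho_n\le4\sqrt{\log n}$. Let $a=\liminf_n\mu_n/\sqrt{2\log n}\in[0,1]$ and $m=\lceil n^{\gamma^2}\rceil$. Along lengths attaining this lower limit,
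$$\mu_n-\mu_m\le\big(a(1-\gamma)+o(1)\big)\sqrt{2\log n}.$$
By Lemma 4.5, the upper limit in the theorem is at least $1-\gamma^2-2\gamma(1-\gamma)=(1-\gamma)^2$.

For independent Gaussians, Jensen's inequality gives $\mathbb E\log Z_n(\beta)\le\log n+\beta^2/2-\beta\mu_n$. Since $\mu_n\sim\sqrt{2\log n}$, this is the matching upper bound. ∎

## 5 Discussion and Conclusion

Gap counting identifies the critical scale of any given row. We have asked which scales can coexist across the lengths served by one head. At the level of exponents, the complete answer is that the margins must be summable against $1/n$. This leaves $\xi_\Lambda>1$ in general and $\xi_\Lambda>2$ for rows of simplex type. The head dimension does not move these thresholds. It multiplies the budget, and it multiplies the logarithm of the length up to which $\log n$ scaling can work.

**Limitations and open problem.** The bounds concern very long contexts. They do not conflict with the exponents that HK fit over practical lengths, and Theorem 4.7 shows that failure can be postponed far beyond those lengths. The extremal heads use specially designed inputs, and we do not claim that training finds them. Definition 2.1 excludes start-of-sequence sinks, additive distance penalties, and rotary frequencies that change with the length. For deep layers with global attention, Corollary 4.2 constrains trailing windows, but it does not give the integral test for full causal rows. Within our setting, it remains open whether the factor $\log A$ in Theorem 4.7 can be removed.

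## A Construction for Theorem 4.3

This appendix proves $2\Rightarrow3$. Put
$$b=-\xi_\eta>1,\qquad r=\xi_\Delta-\xi_\eta,\qquad a=1+\xi_\alpha,$$
so that $0\le r\le a\le1$. Constants may depend on these three numbers.

### A.1 The head

Let $\kappa=12\cdot2^b$ and $\varepsilon=1/(2\kappa+2)$. For integers $u\ge0$, with $0^0=1$, define
$$\ell_u=4+\lfloor\varepsilon u^r\rfloor,\qquad m_u=\lceil\exp(\kappa\ell_u+\varepsilon u^a)\rceil .$$
The sequences $\ell_u$, $m_u$ and $2u-\ell_u$ are nondecreasing. For large $u$,
$$\ell_u\asymp u^r,\qquad \ell_u\le u/2,\qquad\log m_u\asymp u^a,\qquad m_u=O(e^{u/2}),\qquad\log m_{u+1}\le2\log m_u .$$

Each key receives an integer *level*.

- The *block* $B_u$ consists of $m_u$ *crowd keys* of level $\max(0,2u-\ell_u)$, followed by one *marker* of level $2u$.
- The *word* $W_v$ consists of $B_0,B_1,\dots,B_v$, followed by one *cap* of level $2v+1$.

Markers and caps will set the margin, and crowds will set the contact point.

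Concatenate the words $W_{\nu(k)}$, $k\in\mathbb Z$. Since $|W_v|=O(e^{v/2})$ and $e^{1/2}<2$, the mean word length is finite. Reweight the law of $\tau$ in proportion to $|W_{\nu(0)}|$, and place the origin uniformly in word $0$. This is the tower construction of Kakutani (1943), and it produces a stationary sequence of levels $(h_j)_{j\in\mathbb Z}$. The new law of $\tau$ has the same null sets as Haar measure.

Define
$$f(h)=\sum_{u=1}^hu^{-b},\qquad x_j=1+f(h_{-j}),\qquad S_{ij}=x_ix_j .$$
This head is bounded because $b>1$. Its row of length $n$ is $f(h_0),\dots,f(h_{n-1})$, up to a common shift and the factor $x_0\in[1,1+f(\infty)]$. Neither affects the exponents, so we drop both.

### A.2 The winner and its margin

Suppose the window $\{0,\dots,n-1\}$ meets words $0,\dots,J$. Let $T$ be the highest level of a marker or cap in the window, and put $v=\lfloor T/2\rfloor$. Since $v\to\infty$, we may assume that $v$ is large and $v>\nu(0)$.

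The caps of words $0,\dots,J-1$ lie in the window, so these words have $\nu\le v$. By (R1),
$$\#\{0\le k\le J:\nu(k)\ge u\}\le2^{v+1-u}\qquad(0\le u\le v+1).\tag{A.1}$$
The window contains no marker of level $2v+2$. It therefore meets only blocks $B_u$ with $u\le v+1$.

Taking $u=0$ in (A.1) gives $n=O(2^ve^{v/2})$. In the other direction, $v\le\max_{0\le k\le n}\nu(k)$. Under Haar measure, this maximum exceeds $3\log_2n$ with probability $O(n^{-2})$. By the Borel–Cantelli lemma, almost surely
$$T\asymp v\asymp\log n.\tag{A.2}$$

Every crowd key in the window has level at most
$$2v+2-\ell_{v+1}\le T-\ell_v/2.\tag{A.3}$$
So the top level is $T$. It is attained only once. Indeed, two keys of level $T$ would lie in different words. If they were markers, the cap of the earlier word would lie in the window and exceed $T$. If they were caps, (R1) would give a word with $\nu>v$ between them.

The winner is not in word $0$, so the window contains the blocks $B_0,\dots,B_v$ of its word in full. In particular, it contains a marker of level $2v-2\ge T-3$ and $m_v$ crowd keys of level $2v-\ell_v$. The gap of level $T-l$ satisfies
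$$lT^{-b}\le f(T)-f(T-l)\le2^blT^{-b},\tag{A.4}$$
where the lower bound holds for $0\le l\le T$ and the upper bound for $0\le l\le T/2$. Hence $\eta_n\asymp T^{-b}$.

### A.3 The contact point

For an integer $l\ge1$, let $\widetilde N(l)$ count the keys of level at least $T-l$ in the window. Each lies in a block $B_u$, or is the cap of a word $W_u$, with $u\ge v-l$. By (A.1), the window meets at most $2^{l+2}$ such blocks and at most $2^{l+2}$ such caps. By (A.3), no crowd key is counted unless $l\ge\ell_v/2$. Since $2^{l+3}\le e^{3l}$ and $m_{v+1}\ge2$,
$$\log\widetilde N(l)\le3l+2\cdot\mathbf 1\{l\ge\ell_v/2\}\log m_v.\tag{A.5}$$

Put $Q=\log m_v/\ell_v\ge\kappa$. The $m_v$ crowd keys found above are at most $\ell_v+1$ levels below the winner. So (A.4) gives $\Lambda_n\ge2^{-b-1}QT^b$.

Let $T-l$ be the level at the contact gap. By (A.4) and (A.5),
$$2^{-b-1}Q\le\Lambda_nT^{-b}\le3+\mathbf 1\{l\ge\ell_v/2\}\,\frac{2Q\ell_v}l .$$
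Our choice of $\kappa$ gives $3\le2^{-b-2}Q$. It follows that
$$\ell_v/2\le l\le2^{b+3}\ell_v\qquad\text{and}\qquad\Lambda_n\asymp QT^b .$$
Consequently,
$$2^{-b-2}\log m_v\le\Lambda_n\,lT^{-b}\le\Lambda_n\Delta_n=\log\widetilde N(l)\le3l+2\log m_v=O(\log m_v).$$
Thus $\alpha_n\log n=\Lambda_n\Delta_n\asymp v^a$ and $\Delta_n\asymp\ell_vT^{-b}\asymp v^{r-b}$. By (A.2), the exponents of $\eta_n$, $\alpha_n$ and $\Delta_n$ are almost surely $-b$, $a-1$ and $r-b$, as required. ∎

## B Construction for Theorem 4.7

This head uses a code at short lengths and the ruler sequence at long ones.

Let $P$ be the largest odd integer not exceeding $e^{(d-1)/8}$, and put $D=\log_2(2P)$. Then $D\ge\max(1,c_0d)$ for an absolute constant $c_0>0$. Take a code $(u_i)$ in $\mathbb R^{d-1}$ indexed modulo $P$, and a uniform residue $\sigma$ independent of $\tau$. Define
$$S_{ij}=\frac2A\langle u_{i+\sigma},u_{j+\sigma}\rangle+\frac1A\min\Big\{\log\Big(1+\frac{\nu(j)}D\Big),\,A-4\Big\}.$$
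For $d=1$ we have $P=1$ and omit the first term. This is a stationary head of dimension $d$ and range $1$.

Fix $n\ge2$ with $s:=\log_2n\le De^{A-4}$, and put $w=\max(0,s-D)$. Then $\log(1+w/D)\le A-4$. Call key $j$ *matched* if $P$ divides $j$. The row has $\lceil n/P\rceil$ matched keys, and $n/P=2^{s-D+1}$. By (R2), one of them has $\nu\ge w$.

Compare every key with this one. A matched key with $\nu=v$ contributes at most
$$F(v)=\Big(\frac{D+v}{D+w}\Big)^{\log n}$$
to $Z_n(A\log n)$. An unmatched key loses at least $1/A$ more in score, so it contributes at most $F(v)/n$. Therefore
$$\mathbb EZ_n(A\log n)\le\Big(\frac nP+2\Big)\sum_{v\ge0}2^{-v-1}F(v)\le2\sum_{v\ge0}2^{-(v-w)}F(v).\tag{B.1}$$

Write $y=v-w$. We have $D+w\ge s$, with equality whenever $w>0$. Hence $F(v)\le(1+y/s)^{s\log2}$. This is at most $2^y$ always. It is at most $2^{y/2}$ when $y\ge3s$, because $\log(1+t)\le t/2$ for $t\ge3$.

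At most $4s+1$ values of $v$ have $y<3s$, and each contributes at most $1$ to the last sum in (B.1). The other values contribute at most $\sum_{k\ge3}2^{-k/2}<2$ in total. So
$$\mathbb EZ_n(A\log n)\le8s+6\le14s\le21\log n .$$
By Jensen's inequality, (4.6) holds with $M=\lfloor2^{De^{A-4}}\rfloor$. This gives $\log n^\star(d,A)\ge c\,de^A$. ∎
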